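# Maximin Designs for Testing Any Number of Highest Degrees of a Polynomial on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial of degree $d$ in $n$ variables is observed on a cube, and the $F$-test is applied to its coefficients of the $k$ highest degrees. For $k\le2$ Malyutov found a design maximizing the smallest non-centrality parameter over the Euclidean unit sphere. We construct exact maximin designs for all $n$, $d$ and $k\le d$, under a class of weighted Euclidean norms which contains his norm when $k\le2$. The maximin value does not depend on $n$. For the unweighted norm our designs have efficiency $1-O(k/d)$, uniformly in $n$. We also show that the weights cannot be dropped from the exact result when $n\ge2$ and $3\le k<d$.

**Keywords**: maximin design, E-optimality, mixtures of product designs, Chebyshev points, V. Markov's inequality.

## 1 Introduction

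An experimenter who hopes to replace a polynomial model by one of lower degree needs a design which detects any sizeable vector of omitted coefficients. Malyutov [8, Theorem 4.1] solved this problem on a cube when the degree is lowered by one or two. His solution is a product of univariate designs. When three or more degrees are tested, the guaranteed non-centrality parameter of every product design tends to zero as the number of factors grows. We show that suitable mixtures of product designs avoid this loss.

Section 2 treats the square by direct calculation and collects auxiliary estimates. Section 3 constructs the univariate designs to be mixed. Section 4 contains the main theorem.

Let us state the problem. The response $\eta(x)=\sum_{|\nu|\le d}\theta_\nu x^\nu$ is observed on $[-1,1]^n$ with independent normal errors, whose variance we take to be 1. For $1\le k\le d$ we test $\theta_{(1)}=0$, where $\theta_{(1)}=(\theta_\nu:|\nu|>d-k)$. A design $\epsilon$ is a probability measure on the cube. The normalized non-centrality parameter $\Delta(\epsilon,\theta_{(1)})$ is the minimum of $\int\eta^2d\epsilon$ over the untested coefficients.

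Let $\nu_+$ be the number of positive components of $\nu$. We use the norms

$$\|\theta_{(1)}\|^2=\sum_{|\nu|>d-k}w_\nu\theta_\nu^2,\qquad w_\nu>0,\qquad w_\nu=1\ \text{ if }\nu_+=1 .$$

Thus only interactions are weighted. Examples are the Euclidean norm, $w_\nu\equiv1$, and the rotation invariant tensor (Bombieri) norm, $w_\nu=\nu!/|\nu|!$.

A design is *maximin* if it maximizes $\lambda(\epsilon)=\inf_{\|\theta_{(1)}\|=1}\Delta(\epsilon,\theta_{(1)})$. Write the Chebyshev polynomials as $T_D=\sum_jt_{D,j}x^j$, and put

$$\tau_{D,j}=|t_{D,j}|,\qquad h=\lfloor (k-1)/2\rfloor,\qquad J=\{d,d-2,\dots,d-2h\},\qquad \Lambda=\sum_{j\in J}\tau_{d,j}^2 .$$

The response $T_d(x_1)$ shows that every design satisfies

$$\lambda(\epsilon)\le1/\Lambda. \tag{1}$$

We attain this bound for every $n$ in the following cases, where $C$ and $d_0$ are absolute constants and the conditions concern interactions only:

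(1) all $d$ and $k$, with $w_\nu\le(1+Ch/d)^{-\nu_+}$;

(2) $122h<d$, with $w_\nu\le1-122h/d$;

(3) $k=3$ or $4$, with $w_\nu\le(d-2)/(d+1)$;

(4) the tensor norm, if $k\le4$, or $d\le6$, or $d\ge d_0$.

The maximin statement of [8, Theorem 4.1] is the case $h=0$ of (1) or (2). For $n=1$ the value $1/\Lambda$ is due to Pukelsheim and Studden [9]. From that theory we borrow the device of combining designs optimal for single coefficients, which were found by Studden [11]. In several variables, E-optimal designs for the full quadratic model were found by Galil and Kiefer [3] and proved optimal by Dette and Grigoriev [2]. Product designs for the higher degree terms under a determinant criterion were studied by Lim and Studden [7].

We do not compute $C$ and $d_0$. The tensor norm with $k\ge5$ and $7\le d<d_0$ remains open, and so does the exact Euclidean maximin value for $3\le k<d$.

## 2 Direct Evaluation for the Euclidean Norm

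Let $\zeta$ be the law of $\cos t$, with $t$ uniform on the $2d$ multiples of $\pi/d$ modulo $2\pi$. We call its support $\{T_d^2=1\}$ the *grid*. On the grid $T_dT_{d-a}=T_a$. The polynomials $T_0,\dots,T_d$ are orthogonal on $\zeta$, with squared norms 1 for $T_0,T_d$ and $1/2$ otherwise. Chebyshev polynomials of the second kind are denoted by $U_a$.

For $j\ge1$ and $D=j+2s$ we have the classical formulas

$$\tau_{D,j}=\frac D{j!}\prod_{i=1}^{j-1}(D-j+2i)=2^{j-1}\frac Dj\binom{j+s-1}{s},\qquad \sum_{s\ge0}\tau_{j+2s,j}\,y^s=\frac{2^{j-1}(1+y)}{(1-y)^{j+1}} . \tag{2}$$

They give, for $D\ge3$,

$$\frac{\tau_{D-2,j}}{\tau_{D,j}}=\frac{(D-2)(D-j)}{D(D+j-2)}\le\frac{D-j}{D+j},\qquad \frac{\tau_{D,j+2}}{\tau_{D,j}}=\frac{D^2-j^2}{(j+1)(j+2)} . \tag{3}$$

For $j\in J$ put

$$p_j=\tau_{d,j}^2/\Lambda,\qquad \psi_j(a)=\tau_{d-2a,j}/\tau_{d,j},\qquad \Psi=\sum_{j\in J}p_j\psi_j,$$

where $\psi_j(a)=0$ for $a>(d-j)/2$.

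### 2.1 The Bound (1) Is Not Attained

**Theorem 2.1.** *If $n\ge2$, $3\le k<d$ and $w_\nu\equiv1$, then $\lambda(\epsilon)<1/\Lambda$ for every design.*

**Proof.** Suppose that $\lambda(\epsilon)=1/\Lambda$. Passing to a marginal, we may take $n=2$, with variables $x,y$. The quadratic form $F(\eta)=\int\eta^2d\epsilon-\|\theta_{(1)}\|^2/\Lambda$ is nonnegative. Hence it vanishes at $T_d(x)$ and $T_d(y)$, these polynomials lie in its kernel, and both coordinates of $\epsilon$ lie on the grid.

Pairing $T_d(x)$ with $T_{d-a}(x)T_b(y)$, $b\le a\le d$, determines $\int T_a(x)T_b(y)d\epsilon$; for $b>a$ we use $T_d(y)$. Only even indices give a nonzero result, and

$$\int T_{2a}(x)T_{2b}(y)\,d\epsilon=(-1)^{a+b}\Psi(\max(a,b)).$$

Therefore $\epsilon=\sum p_j\epsilon_j$, where

$$d\epsilon_j=\sum_{N\ge0}\big(\psi_j(N)-\psi_j(N+1)\big)\frac{T_{2N+1}(x)T_{2N+1}(y)}{xy}\,d\zeta^2 .$$

Here we used $1+2\sum_{a=1}^N(-1)^aT_{2a}(x)=(-1)^NT_{2N+1}(x)/x$. The same moments show that $\int T_d(x)\eta\,d\epsilon_j=\theta_{j0}/t_{d,j}$.

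The measure $\epsilon_j$ has mass $1/(4d^2)$ at each corner. For even $d$, (2) and (3) give

$$d^2\epsilon_j(0,0)=1+8\sum_aa\psi_j(a)=1+\frac{2(d^2-j^2)}{(j+1)(j+2)} .$$

If all degrees in $\eta$ have the parity of $d$, then $F=\sum p_jF_j$, with $F_j(\eta)=\int\eta^2d\epsilon_j-\tau_{d,j}^{-2}\sum_{|\nu|=j}\theta_\nu^2$. We shall find $\eta$ with $F_d(\eta)=0$ and $F_j(\eta)<0$ for the other $j\in J$, which is a contradiction. Note that $j\ge2$, since $k<d$.

Let $\Omega=(x^2-1)U_{d-1}$ and $q=(\Omega(x)-\Omega(y))/(x-y)$. We have $\Omega'=dT_d+xT_d'/d$. So each monomial of degree $j$ enters $q$ with the coefficient $b\,t_{d,j}$, where $b=(d^2+j)/(d(j+1))$. On the grid $q$ vanishes off the diagonal. On the diagonal it equals $dT_d(x)$, except at the two corners, where it equals $2dT_d(x)$. Hence $\int q^2d\epsilon_j=db+1$, and

$$F_j(q)=db+1-(j+1)b^2=\frac{d^2-j^2}{d^2(j+1)} .$$

Let $q_1$ be the part of $q$ which is odd in $x$. Then $2\int q_1^2d\epsilon_j=\int q^2d\epsilon_j-d^2\epsilon_j(0,0)$.

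If $d$ is even, $q_1$ has $j/2$ monomials of degree $j$, and

$$2F_j(q_1)=F_j(q)+b^2-d^2\epsilon_j(0,0)=\frac{j(d^2-j^2)}{(j+1)^2}\Big(\frac1{d^2}-\frac1{j+2}\Big).$$

So $\eta=q_1$ will do.

If $d$ is odd, then $d\ge5$ and $F_j(q_1)=F_j(q)/2$. Put $B=xT_{d-1}(y)$ and $R=1-\psi_j(1)=2j(d-1)/(d(d+j-2))$. The only coefficient of degree $j$ in $B$ is $Rt_{d,j}/2$. On the grid $B=xyT_d(y)$. This gives $\int B^2d\epsilon_j=R/4$ and, since $\int T_{2N+1}^2d\zeta=1/2$ for the $N$ involved, $\int q_1B\,d\epsilon_j=1/2$. Thus

$$F_j(q_1+\tfrac32B)=\tfrac12F_j(q)+\tfrac32(1-bR)+\tfrac9{16}R(1-R)=\frac{(d-j)\,\Gamma(j)}{2d^2(j+1)(d+j-2)},$$

$$\Gamma(j)=(d+j)(d+j-2)-3(j-1)d(d-2)-6j+\frac{9j(j+1)(d-1)(d-2)}{4(d+j-2)} .$$

The function $\Gamma$ is convex. For $d\ge5$ both

$$\Gamma(3)=-5d^2+43d-123+\frac{162}{d+1}\quad\text{and}\quad\Gamma(d-2)=\frac{(d-1)(d-2)(71-15d)}8$$

are negative. So $\eta=q_1+\frac32B$ will do. ∎

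### 2.2 Auxiliary Results

From now on $|\cdot|$ denotes the Euclidean norm of a vector, except for multi-indices, where it is the sum of the components.

**Lemma 2.1.** *Let $A(D,j)$ be the matrix with entries $\prod_{i=1}^mt_{\nu_i,\mu_i}$, where $\mu,\nu$ have $m$ positive components, $|\mu|=j$ and $|\nu|=D=j+2s$. The squared operator norms of $A(D,j)$ and $A(D-1,j-1)$ are at most $4^{1-m}(D/j)^{m-1}\tau_{D,j}^2$.*

**Proof.** By Schur's test [5], the squared norm is at most the product of the largest absolute row and column sums. By (2), the sum for a fixed $\mu$ is the coefficient of $y^s$ in $2^{j-m}(1-y)^{-j}(1+2y/(1-y))^m$. It equals

$$2^{j-m}\sum_r\binom mr2^r\binom{j+s-1}{s-r}\le2^{j-m}\Big(1+\frac{2s}j\Big)^m\binom{j+s-1}s=2^{1-m}(D/j)^{m-1}\tau_{D,j}.$$

Let $V_a=\sum_j\tau_{a,j}x^j$, and let $V_a^0$ be $V_a$ without its constant term. We have $V_{a+1}=2xV_a+V_{a-1}$ and $2V_aV_b=V_{a+b}+(-1)^bV_{a-b}$ for $a\ge b\ge1$. For even $b$ the recurrence gives $V_{a-b}\le V_a$ coefficientwise. Hence $2V_a^0V_b^0\le V_{a+b}^0$ for either parity of $b$. By induction, the sum for a fixed $\nu$ is at most $2^{1-m}\tau_{D,j}$.

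This proves the bound for $A(D,j)$. The other bound follows from it, because $\tau_{D-1,j-1}\le\tau_{D,j}/2$ and $(j/(j-1))^{m-1}<4$ for $m\le j-1$. ∎

**Lemma 2.2.** *Let $0\le a\le h$, $D=d-2a$ and $L_a=\sum_{j\in J}\tau_{D,j}^2$. Then*

(1) *$L_{a+1}\le L_a/17$ and $\Psi(a+1)\le\Psi(a)/\sqrt{17}$, if $a<h$;*

(2) *$\sum_{j\in J,\ j\ge m}(D/j)^{2m}\tau_{D,j}^2\le2\cdot32^{2m}L_a$ for $m\ge1$;*

(3) *$L_a\le2(D/d)^{D/32}\Lambda\Psi(a)$.*

**Proof.** The recurrence for $V_a$ gives $\tau_{D,j}\ge4\tau_{D-2,j-2}+\tau_{D-2,j}$ for $D\ge3$. Squaring and summing over $J$, we get $L_a\ge17L_{a+1}$.

Give each $j\in J$ with $j\le D$ the probability $\tau_{D,j}^2/L_a$. By (3), $f=\tau_{d,j}/\tau_{D,j}$ is nondecreasing in $j$, and $g=\tau_{D-2,j}/\tau_{D,j}$ is decreasing. Chebyshev's sum inequality completes (1):

$$\Psi(a+1)/\Psi(a)=\mathbf E(fg)/\mathbf Ef\le\mathbf Eg\le(L_{a+1}/L_a)^{1/2}.$$

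By (2), $\tau_{D,j}\le D^j/j!\le(eD/j)^j$. Therefore

$$\sum_{1\le j\le D/32}(D/j)^{2j}\tau_{D,j}^2\le\frac D{32}(32e)^{D/8}\le4^{D-1}=\tau_{D,D}^2\le L_a .$$

This implies statement (2). It also shows that the indices $j>D/32$ carry at least half of $L_a$. Pairing opposite factors in the product formula gives $\tau_{d,j}\ge(d/D)^j\tau_{D,j}$. Since $\Lambda\Psi(a)=\sum_J\tau_{d,j}\tau_{D,j}$, statement (3) follows. ∎

## 3 Random Designs in the Univariate Case

Let $\omega$ be a random symmetric design on the grid, and put $\phi_a=(-1)^a\int T_{2a}d\omega$. We assign to the symbol $\phi_a$ the *order* $a$; orders add under multiplication. For a polynomial $Q$ in these symbols, $Q^*$ denotes its value when all of them equal 1. This substitution corresponds to the unit mass at the origin.

We say that $\omega$ has *type* $\psi$ if

$$\mathbf E(\phi_aQ)=\psi(a)Q^*\qquad\text{for } 0\le a\le d/2\text{ and all }Q\text{ of order at most }a. \tag{4}$$

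In particular $\mathbf E\phi_a^2=\psi(a)$. Mixing random designs mixes their types.

If $N<d/2$ and the density $1+2\sum_{a=1}^N(-1)^a\phi_aT_{2a}$ with respect to $\zeta$ is nonnegative, it defines a design with these $\phi_a$, and with $\phi_a=0$ for $N<a\le d/2$.

For such $N$ put $M=N+2$. Let $\alpha$ take the values $l\pi/M$, $l=1,\dots,M-1$, with probabilities $3/((M^2-1)(1-\cos\alpha))$. They sum to 1, because $U'_{M-1}(1)/U_{M-1}(1)=(M^2-1)/3$. Let $\omega_N$ have density $|G(t)|^2$ at $x=\cos t$, where

$$G(t)=\sqrt{2/M}\sum_{\sigma=0}^N(-1)^\sigma\sin((\sigma+1)\alpha)\,e^{i(N-2\sigma)t}.$$

For $l=1$ this density is a shifted Fejér–Korovkin kernel. Note that $\omega_0=\zeta$.

**Lemma 3.1.** *The design $\omega_N$ has type $\beta_N(a)=\binom{N-a+3}3/\binom{N+3}3$ for $a\le N$, with $\beta_N(a)=0$ for $a>N$.*

**Proof.** Put $v=\cos\alpha$. For $a\le N$, summing a geometric series gives

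$$\phi_a=\frac2M\sum_{b=1}^{M-1-a}\sin b\alpha\,\sin(b+a)\alpha=P_a(v),\qquad P_a=\Big(1-\frac aM\Big)T_a+\frac{vU_{a-1}}M .$$

Thus $P_a$ has degree $a$ and $P_a(1)=1$.

Let $\sum'$ be the sum over the $M-1$ values of $v$, and let $\langle\cdot\rangle$ be the mean under the arcsine law. For $\deg f<2M$ we have $\sum'f=M\langle f\rangle-(f(1)+f(-1))/2$. If $b<a$ and $a-b$ is even, then $\langle P_aT_b\rangle=1/M$, so $\sum'P_aT_b=0$. If $a-b$ is odd, this sum vanishes by symmetry.

For $\deg Q\le a$, the polynomial $(Q(v)-Q(1))/(1-v)$ has degree less than $a$. Hence

$$\mathbf E(P_aQ)=Q(1)\,\mathbf EP_a , \tag{5}$$

which proves (4) with $\psi(a)=\mathbf EP_a$.

The same summation formula gives $\sum'P_av^a=2^{-a}(M-a-1)$. For $a<N$, the polynomial $(P_a-P_{a+1})/(1-v)$ has leading coefficient $2^a(M-a)/M$. Therefore

$$\psi(a)-\psi(a+1)=\mathbf E\big(P_a(P_a-P_{a+1})\big)=\frac{3(M-a)(M-a-1)}{M(M^2-1)} .$$

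Together with $\psi(0)=1$ this gives $\psi=\beta_N$. ∎

The numbers $\beta_N(a)$ are the Cesàro weights of order three. A related positivity property of these weights in two variables is due to Berens and Xu [1].

We also need the interpolation formula of M. Riesz [10]. Let $u$ take the values $(2l-1)\pi/(2d)$, $l=1,\dots,2d$, with probabilities $(2d\sin(u/2))^{-2}$. Then every trigonometric polynomial $f$ of degree at most $d$ satisfies

$$f'(0)=d\,\mathbf E\big(f(u)\sin du\big). \tag{6}$$

**Theorem 3.1.** *For every $j\in J$ the following random design $\omega^{(j)}$ has type $\psi_j$.*

(i) *For $j\ge3$, choose $\omega_N$ with probability $\binom{N+3}3\nabla^4\psi_j(N)$, where $\nabla\psi(a)=\psi(a)-\psi(a+1)$.*

(ii) *For $j=1$ or $2$, take the conditional law, given $u,u'$, of $\sin(\delta u)$ or $\sin(\delta u+\delta'u')$ respectively. Here $u'$ is an independent copy of $u$, and $\delta,\delta'$ are independent uniform signs.*

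**Proof.** Every finitely supported sequence satisfies

$$\psi=\sum_{N\ge0}\binom{N+3}3\nabla^4\psi(N)\,\beta_N . \tag{7}$$

By (2), $\nabla^4\psi_j(N)$ is a positive multiple of the coefficient of $y^{(d-j)/2-N}$ in $(1+y)(1-y)^{3-j}$. This is nonnegative for $j\ge3$, which proves (i).

In (ii) the points lie on the grid because $d-j$ is even. Moreover $\phi_a=\cos2au$ or $\phi_a=\cos2au\cos2au'$. Applying (6) to $\sin(d-2b)u$ gives $\mathbf E\cos2bu=1-2b/d$ for $0\le b\le d$.

If $\sum b_i\le a\le d/2$, then $\cos2au\prod\cos2b_iu$ is the average of $\cos2bu$ over $b=a\pm b_1\pm b_2\pm\cdots$. All these $b$ lie in $[0,d]$, so its expectation is $1-2a/d$. The type is thus $(1-2a/d)^j=\psi_j(a)$. ∎

To estimate interactions of many factors we need densities bounded from below.

**Lemma 3.2.** *Let $r=1/11$ or $1/4$. Suppose that $\psi(0)=1$, $0\le\psi(a+1)\le r^2\psi(a)$, and $\psi(a)=0$ for $a>h$. Then there is a random design $\omega$ of type $\psi$ such that*

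(1) *for $r=1/11$: $\omega\ge\frac35\zeta$ and $\mathbf P(\omega\ne\zeta)\le61\psi(1)$;*

(2) *for $r=1/4$: $\omega\ge\zeta/17$.*

**Proof.** Put $v_0=(r+1/r)/2$ and $\chi(a)=r^a/T_a(v_0)=2r^{2a}/(1+r^{2a})$. The sequence $\psi/\chi$ is nonincreasing, so we can draw $N$ with $\mathbf P(N\ge a)=\psi(a)/\chi(a)$. Independently, draw an angle $\alpha$ from the Poisson density with parameter $r$, which is proportional to $1/(v_0-\cos\alpha)$. Set $\phi_a=T_a(\cos\alpha)/T_a(v_0)$ for $a\le N$.

Orthogonality of cosines gives $\mathbf E(\cos a\alpha\,Q(\cos\alpha))=r^aQ(v_0)$ for $\deg Q\le a$. This yields (4).

The density at $x=\sin\vartheta$ is the mean of the two values $f_N(2\vartheta\pm\alpha)$, where

$$f_N(y)=1+4\sum_{a=1}^N\frac{r^a}{1+r^{2a}}\cos ay .$$

For $r=1/11$ we have $f_N\ge1-4r/(1-r)=3/5$ and $\chi(1)=1/61$. For $r=1/4$ we have $f_1\ge1/17$. Minimizing a quadratic in $\cos y$ gives $f_2=1+\frac{16}{17}\cos y+\frac{64}{257}\cos2y>0.3$, and the further terms total at most $1/12$. ∎

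## 4 Polynomial Regression on a Cube

A random design $\omega$ generates the design $\xi=\mathbf E\,\omega^n$ on the cube. This is an ordinary design supported on the product of the grids.

**Theorem 4.1.** *There are absolute constants $C$ and $d_0$ with the following property. Let $n\ge1$ and $1\le k\le d$. Suppose that one of the following conditions holds for all tested $\nu$ with $\nu_+\ge2$:*

(1) *$w_\nu\le(1+Ch/d)^{-\nu_+}$;*

(2) *$122h<d$ and $w_\nu\le1-122h/d$;*

(3) *$k\in\{3,4\}$ and $w_\nu\le(d-2)/(d+1)$;*

(4) *$w_\nu\le\nu!/|\nu|!$, and $k\le4$ or $d\le6$ or $d\ge d_0$.*

*Then the design $\xi=\mathbf E\,\omega^n$ constructed below is maximin, and $\lambda(\xi)=1/\Lambda$. In each case $\omega$ depends only on $d$ and $k$.*

**Remarks**

(1) By the bound (1), the designs of cases (2) and (3) have Euclidean efficiency at least $1-122h/d$ and $(d-2)/(d+1)$ respectively. Thus the Euclidean maximin value is $(1+o(1))/\Lambda$ when $k=o(d)$, uniformly in $n$.

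(2) For $k\in\{3,4\}$ and $d\ge5$ the design of cases (3) and (4) is

$$\xi=\frac{(d^2-4d+16)\,\zeta^n+3d\,\omega_+^n+d\,\omega_-^n}{d^2+16},\qquad \omega_+=2(1-x^2)\zeta,\quad\omega_-=2x^2\zeta .$$

(3) Mixing is necessary for $k\ge3$ and large $n$. Let a product design have second moments $m_i$, and let $\bar m$ be their mean over $i\ge2$. The responses $x_i^d$ give $\lambda\le\bar m$. The response $x_1^{d-2}\sum_{i\ge2}(x_i^2-m_i)/(n-1)$ gives $\lambda\bar m^2\le1/(n-1)$. Hence $\lambda\le(n-1)^{-1/3}$.

For the proof we condition on $\omega$ and use Hoeffding's decomposition [6]:

$$\eta=\sum_{S\subset\{1,\dots,n\}}\eta_S,\qquad\eta_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\eta,$$

where $E_i$ integrates $x_i$ over $\omega$. Its terms are orthogonal on $\omega^n$. So $\int\eta^2d\xi=\sum_SH_S$, with $H_S=\mathbf E\int\eta_S^2d\omega^n$. By (1) it suffices to prove, for each nonempty $S$,

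$$\sum_{\operatorname{supp}\mu=S,\ |\mu|>d-k}w_\mu\theta_\mu^2\le\Lambda H_S . \tag{8}$$

Fix $S$, and let $m$ be its size. Expand $\eta=\sum_\nu q_\nu\prod_{i\in S}T_{\nu_i}(x_i)$, where the $q_\nu$ depend on the other variables. Put $c_\nu=\int q_\nu d\omega^{n-m}$. This is a polynomial in the $\phi_b$ of order at most $(d-|\nu|)/2$, and $c_\nu^*=q_\nu(0)$. With both sums taken over $\nu$ of support $S$,

$$\eta_S=\sum_\nu c_\nu\prod_{i\in S}\Big(T_{\nu_i}(x_i)-\int T_{\nu_i}d\omega\Big),\qquad \theta_\mu=\sum_\nu c_\nu^*\prod_{i\in S}t_{\nu_i,\mu_i}\quad(\operatorname{supp}\mu=S). \tag{9}$$

Among indices of support $S$, let $c_{(a)}$ be the vector of the $c_\nu$ with $|\nu|\in\{d-2a-1,d-2a\}$. Its components have order at most $a$. Let $\theta^{(j)}$ be the vector of the $\theta_\mu$ with $|\mu|\in\{j-1,j\}$. The vectors $\theta^{(j)}$, $j\in J$, contain all coefficients in (8).

Lemma 2.1 gives

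$$|\theta^{(j)}|\le2^{1-m}\sum_{a\le(d-j)/2}\Big(\frac{d-2a}j\Big)^{(m-1)/2}\tau_{d-2a,j}\,|c_{(a)}^*| . \tag{10}$$

If $\omega\ge\gamma\zeta$, orthogonality on $\zeta$ gives

$$\sum_a|c_{(a)}|^2\le(2/\gamma)^m\int\eta_S^2\,d\omega^n . \tag{11}$$

If we mix designs of types $\psi_j$ with probabilities $p_j$, then $\Lambda H_S$ is the sum of the quantities $\tau_{d,j}^2H_S$ for the separate designs. For such a mixture (8) can be checked for one $j$ at a time.

### 4.1 Powers of One Factor

Let $m=1$. Call $g=\sum_{0\le a\le d/2}g_aT_{d-2a}$ *regular* if each $g_a$ is a polynomial in the $\phi_b$ of order at most $a$. Let $z_j$ be the coefficient of $x^j$ in $\sum g_a^*T_{d-2a}$. If $\omega$ has type $\psi$, the identity $T_dT_{d-2a}=T_{2a}$ on the grid and (4) give

$$\mathbf E\int T_d\,g\,d\omega=\sum_a(-1)^a\psi(a)g_a^* . \tag{12}$$

By (9), two regular polynomials are associated with $\eta_S$: its part of the parity of $d$, and $x$ times its other part. Their numbers $z_j$ are the components of $\theta^{(j)}$. Since $\omega$ is symmetric, their integrals $\int g^2d\omega$ add up to at most $\int\eta_S^2d\omega$.

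**Lemma 4.1.** *If $m=1$ and $\omega$ has type $\psi_j$, then $|\theta^{(j)}|^2\le\tau_{d,j}^2H_S$.*

**Proof.** The right side of (12) equals $z_j/t_{d,j}$. Since $T_d^2=1$ on the grid, $z_j^2\le\tau_{d,j}^2\mathbf E\int g^2d\omega$. Add these inequalities for the two regular polynomials. ∎

**Corollary.** *For every polynomial $\eta$ of degree at most $d$, and every $1\le j\le d$ with $d-j$ even,*

$$\sum_{i=1}^n\Big(\frac{\partial^j\eta}{\partial x_i^j}(0)\Big)^2\le T_d^{(j)}(0)^2\max_{[-1,1]^n}\eta^2 .$$

This follows from Theorem 3.1 with $k=d$, by summing over one-point sets $S$. Equality holds for $T_d(x_1)$. For $n=1$ it is V. Markov's inequality for coefficients. Other multivariate Markov inequalities based on Chebyshev nodes were obtained by Harris [4].

### 4.2 Interactions: Small $k$ or Bounded $d$

Here we mix the designs $\omega^{(j)}$ of Theorem 3.1 with probabilities $p_j$. Lemma 4.1 settles $m=1$, so let $m\ge2$.

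**Lemma 4.2.** *Let $\omega=\omega_N$ and $M=N+2$. For $\mu$ of support $S$ with $|\mu|\in\{d-2N-1,d-2N\}$ put $Y_\mu=\sum_{\sigma\ge0}c^*_{\mu+2\sigma}\prod_{i\in S}(-1)^{\sigma_i}(\sigma_i+1)$. Then*

$$\sum_\mu Y_\mu^2\le\binom{N+3}3\Big(\frac M{\sin^2(\pi/M)}\Big)^mH_S .$$

**Proof.** Put $Q_\mu(v)=\sum_\sigma c_{\mu+2\sigma}\prod(-1)^{\sigma_i}U_{\sigma_i}(v)$. Since $\phi_b=P_b(v)$ for $b\le N$, this is a polynomial of degree at most $N$, and $Q_\mu(1)=Y_\mu$. By (5) and the Cauchy–Schwarz inequality, $Y_\mu^2\le\binom{N+3}3\mathbf EQ_\mu^2$.

Consider $\eta_S(\cos t)\prod_{i\in S}G(t_i)$, where each $t_i$ runs over the $2d$ multiples of $\pi/d$. Its mean square is $\int\eta_S^2d\omega^n$. As $m\ge2$, we have $1\le\mu_i\le\mu_i+2N\le d-1$, so no frequencies are confused modulo $2d$. Its Fourier coefficient at $(\mu_i+N)_{i\in S}$ is therefore $(2M)^{-m/2}\sin^m\alpha\;Q_\mu(v)$.

Since $G(-t)=\pm G(t)$, all $2^m$ sign changes of this frequency give coefficients of the same modulus. Bessel's inequality yields $\sum Q_\mu^2\le(M/\sin^2\alpha)^m\int\eta_S^2d\omega^n$. ∎

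**Lemma 4.3.** *For $\omega=\omega^{(j)}$ we have $|\theta^{(j)}|^2\le K\tau_{d,j}^2H_S$, where*

(1) *$K=1$ if $j=d\ge3$;*

(2) *$K=(d+1)/(d-2)$ if $j=d-2\ge3$;*

(3) *$K=2$ if $j=2$.*

**Proof.** In (1), $\omega=\zeta$, and (10) and (11) apply.

In (2), $\omega$ is $\omega_0$ or $\omega_1$ with probabilities $1-4/d$ and $4/d$. Let $H^0,H^1$ be the corresponding values of $H_S$. By (9), with $Y_\mu$ defined for $N=1$,

$$\theta_\mu=2^{|\mu|-m}\Big(Y_\mu-\sum_{i\in S}\mu_ic^*_{\mu+2e_i}\Big).$$

The matrix of the last sum has row sums at most $d-2$. Its column sums are $\sum_i\max(\nu_i-2,0)\le d-3$. Lemma 4.2 for $N=1$ and $N=0$ now gives

$$|\theta^{(j)}|\le2^{d-2-m}\Big(\sqrt{4^{m+1}H^1}+\sqrt{(d-2)(d-3)2^mH^0}\Big).$$

Since $\tau_{d,d-2}=d2^{d-3}$, the Cauchy–Schwarz inequality gives the constant

$$\frac4d+2^{2-m}\frac{(d-2)(d-3)}{d(d-4)}\le1+\frac{3d-10}{d(d-4)}\le\frac{d+1}{d-2}\qquad(d\ge5).$$

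In (3), we may take $S=\{1,2\}$, and the only coefficient is $\theta_{e_1+e_2}$. Write $x_i=\sin(\delta_iu+\delta_i'u')$ with independent signs, and put $Z=(\delta_1\delta_2'+\delta_1'\delta_2)/2$. Applying (6) in $u$ and in $u'$ gives

$$\theta_{e_1+e_2}=d^2\,\mathbf E\big(Z\,\eta(x)\sin du\,\sin du'\big).$$

Given $u,u'$, the variable $Z$ is orthogonal to all Hoeffding components except $\eta_S$, and $\mathbf EZ^2=1/2$. Hence $\theta_{e_1+e_2}^2\le d^4H_S/2=2\tau_{d,2}^2H_S$. ∎

If $k\le4$ or $d\le6$, then $J\subset\{1,2,d-2,d\}$. There are no interactions for $j=1$, all constants in Lemma 4.3 are at most 2, and tensor weights of interactions are at most $1/2$. This proves case (3), and case (4) for $k\le4$ or $d\le6$.

For arbitrary $d$, every $\omega_N$ with $N\le h$ and $d-2N\ge3$ has positive probability in our mixture. Lemma 4.2 bounds the corresponding $Y_\mu$, and the passage from the $c_\nu^*$ to the $Y_\mu$ is triangular with unit diagonal. Together with (9), Lemma 4.3(3) and $m\le d$, this gives

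$$\sum_{j\in J}|\theta^{(j)}|^2\le K(d)\,H_S, \tag{13}$$

with $K(d)$ depending only on $d$.

### 4.3 Interactions: Small $k/d$

Assume (2). For $j\in J$ put $y=(d-j)/(2d)\le h/d<1/122$ and $\rho=y/(1-y)$. By (3), $\psi_j(a+1)\le\rho\psi_j(a)$, and $\rho<1/121$. We take the designs of types $\psi_j$ from Lemma 3.2(1) and mix them with probabilities $p_j$. Lemma 4.1 again settles $m=1$.

Fix $j$ and let $m\ge2$. Put $\gamma=1$ if $\omega=\zeta$, and $\gamma=3/5$ otherwise. By (4), $\psi_j(a)c^*_{(a)}=\mathbf E(\phi_ac_{(a)})$. So (10), (11) and the Cauchy–Schwarz inequality give

$$|\theta^{(j)}|^2\le\tau_{d,j}^2H_S\cdot\frac{4j}d\,\mathbf E\Big[\Big(\frac d{2j\gamma}\Big)^m\sum_a\phi_a^2\Big].$$

Since $d<2j\gamma$, the last factor is largest for $m=2$. Using $\mathbf E\phi_a^2\le\rho^a$ and $\rho/(1-\rho)\le61y/60$, we bound it by

$$\frac1{1-2y}\Big(1+\frac{16}9\cdot61\rho+\frac{25}9\cdot\frac\rho{1-\rho}\Big)\le\frac{1+114y}{1-2y}\le\frac1{1-122h/d}.$$

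This proves case (2).

### 4.4 Large $d$ and Arbitrary $k$

Put

$$\psi'(a)=\min_{0\le b\le a}16^{b-a}\Psi(b),\qquad\psi''=(40\Psi-\psi')/39 .$$

Lemma 3.2(2) applies to $\psi'$. Also $\Psi\le\psi''\le\frac{40}{39}\Psi$, so Lemma 2.2(1) gives $\psi''(a+1)\le\psi''(a)/4$. Hence $\nabla^4\psi''\ge0$, and (7) provides a random design of type $\psi''$.

We mix these two designs with probabilities $1/40$ and $39/40$. The result has type $\Psi$. Applying (4) and (11) to its first component, we get

$$\sum_{a\le h}\psi'(a)|c^*_{(a)}|^2\le40\cdot34^mH_S . \tag{14}$$

**Lemma 4.4.** *Put $b_a=L_a/(\Lambda\psi'(a))$ for $0\le a\le h$. Let $v_a$ be the variance of $\psi_j(a)$ when $j$ has distribution $(p_j)$. Then $\sum_ab_a$ is bounded by an absolute constant. Moreover, as $d\to\infty$, uniformly in $k$,*

$$\sum_a\frac{b_a}{d-2a}\to0,\qquad\sum_a\frac{v_a}{\psi'(a)}\to0 .$$

**Proof.** By Lemma 2.2(1) and (3),

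$$b_a\le2\sum_{i\le a}(16/17)^{a-i}\,(1-2i/d)^{(d-2i)/32}.$$

For $i\le d/4$ the last factor is at most $e^{-i/32}$. Its sum over $i>d/4$ is at most $\sum_{1\le D<d/2}(D/d)^{D/32}$. This tends to zero by dominated convergence, with majorant $2^{-D/32}$. Thus $\sum b_a$ is bounded, and

$$\lim_{A\to\infty}\limsup_{d\to\infty}\ \sup_k\sum_{a\ge A}b_a=0 .$$

The first limit of the lemma follows.

We have $v_0=0$, $v_a/\psi'(a)\le b_a$ and $\psi'(a)\ge16^{-a}\Psi(a)$. So it remains to show that $v_a/\Psi(a)\to0$ for each fixed $a\ge1$. It suffices to consider sequences with $h\ge a$ along which $k/d$ has a limit $\kappa$.

If $\kappa=0$, then $v_a/\Psi(a)\le\max_j\psi_j(a)\le h/(d-h)\to0$.

Let $\kappa>0$. By (3), the $p_j$ increase geometrically while $j/d$ stays below $2^{-1/2}$ by a fixed amount, and decrease geometrically while it stays above by a fixed amount. Hence $j/d$ tends in probability to $y=\max(1-\kappa,2^{-1/2})<1$. By (3) again, the bounded variable $\psi_j(a)$ tends in probability to $((1-y)/(1+y))^a>0$. So $v_a\to0$, while $\Psi(a)$ has a positive limit. ∎

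Let $m=1$. It suffices to prove $|z|^2\le\Lambda\mathbf E\int g^2d\omega$ for regular $g$, where $z=(z_j)_{j\in J}$. Put $\mathbf t_D=(t_{D,j})_{j\in J}$. By (12), the number $\beta=\mathbf E\int T_dg\,d\omega$ equals $z^T\mathbf t_d/\Lambda$. Replacing $g$ by $g-\beta T_d$ reduces both sides of the required inequality by $\Lambda\beta^2$. So we may assume that $z\perp\mathbf t_d$.

Then $z=\sum_{a\le h}g_a^*\mathbf r_a$, where $\mathbf r_a$ is the component of $\mathbf t_{d-2a}$ orthogonal to $\mathbf t_d$, and $|\mathbf r_a|^2=\Lambda v_a$. As in (14), $\sum\psi'(a)(g_a^*)^2\le1360\,\mathbf E\int g^2d\omega$. Therefore

$$|z|^2\le1360\Big(\sum_a\frac{v_a}{\psi'(a)}\Big)\Lambda\,\mathbf E\int g^2d\omega .$$

By Lemma 4.4 this proves (8) for $m=1$ and all large $d$.

Let $m\ge2$, and let $W_j$ bound the weights of the tested components of $\theta^{(j)}$. By (10) and (14), the left side of (8) is at most

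$$160\cdot9^mH_S\sum_{a\le h}\frac1{\psi'(a)}\sum_{j\in J,\ j\ge m}W_j\,(D/j)^{m-1}\tau_{D,j}^2,\qquad D=d-2a . \tag{15}$$

If $W_j=c^m$, Lemma 2.2(2) bounds (15) by $320(10^4c)^m\Lambda H_S\sum b_a$. This is at most $\Lambda H_S$ for a small absolute constant $c>0$.

For the tensor weights, $|\mu|!/\mu!\ge|\mu|!/(|\mu|-m+1)!\ge(|\mu|/e)^{m-1}$ and $|\mu|\ge j/2$. So we may take $W_j=(6/j)^{m-1}$. Lemma 2.2(2) then bounds (15) by

$$320\,\Lambda H_S\sum_{a:\ D\ge m}10^{4m}(6/D)^{m-1}b_a\le C'\Lambda H_S\sum_a\frac{b_a}{d-2a},$$

where $C'=320\sup_{m\ge2}10^{4m}6^{m-1}m^{2-m}$ is finite. By Lemma 4.4 this is at most $\Lambda H_S$ for all large $d$. This fixes $d_0$ and completes case (4).

It remains to finish case (1). For $d<d_0$ we use the design of Section 4.2. By (13) we may decrease $c<1$ so that the weights $w_\nu\le c^{\nu_+}$ are covered for all $d$ and $k$. Put $C=244/c$. If $h/d\ge1/244$, condition (1) implies $w_\nu\le c^{\nu_+}$. Otherwise it implies $w_\nu\le(1+244h/d)^{-1}\le1-122h/d$, and case (2) applies. The proof of Theorem 4.1 is complete. ∎
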